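\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{formal}{Theorem \ref{thm:main}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Cubic Gradient Deviation Law\\
for Model Predictive Control Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the gradient deviation law of Ren and Li: in a
linear network of depth $T$, the squared sine of the angle between the
horizon-$h$ gradient and the Back-Propagation gradient is $O((1-h/T)^3)$. A
single factorization of the gradient yields this bound at finite depth,
together with an asymptotically exact two-sided estimate for arbitrary bounded
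weights. The original statement omits conditions without which it is false. Our
estimate gives a necessary and sufficient condition for it to hold and
identifies its constants.
\end{abstract}

\section{Introduction}

Back-Propagation (BP)~\cite{rumelhart} trains every layer of a network against
the final loss, and must store all activations to do so. The Forward-Forward
(FF) algorithm~\cite{hinton} saves this memory by training each layer against a
loss on its own output. Ren and Li~\cite{renli} connected the two through Model
Predictive Control (MPC): each of the $T$ layers looks $h$ layers ahead, so that
$h=1$ is FF and $h=T$ is BP. Their main theorem says that, in a deep linear
network, the angle $\theta_h$ between the resulting gradient and the BP gradient
has $1-\cos^2\theta_h$ of order $(1-h/T)^3$. Their argument estimates the
numerator and denominator of the cosine. It uses five lemmas, a passage from
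sums to integrals, and an expansion of a ratio of exponential integrals whose
computation is omitted.

Can the exponent be seen without that computation? It can, by subtracting the
two gradients. Put $\delta=1-h/T$. The gradients differ in at most a fraction
$\delta$ of the layers, and by $O(\delta)$ in each, so the relative squared
error is $O(\delta\cdot\delta^2)$. An error confined to so few layers is also
nearly orthogonal to the BP gradient, which is spread over all of them. The size
of the error therefore determines the angle from below as well as from above.

This paper contributes the following:
\begin{itemize}
\item We prove the cubic bound and a two-sided estimate of the angle at finite
depth (Theorem~\ref{thm:main}). The proof needs no auxiliary lemma, limit or
integral.
\item We deduce exactly when the limit statement of~\cite{renli} holds, and we
compute its two constants whenever the last layers have a mean and the residual
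stays away from zero (Corollary~\ref{cor:limit}).
\item We show that bounded weights, the only hypothesis printed
in~\cite{renli}, do not by themselves make those limits positive, finite or
existent. Some qualification of the statement is thus unavoidable.
\end{itemize}

Section~\ref{sec:literature} describes earlier work. Section~\ref{sec:framework}
recalls the framework and states the results, Section~\ref{sec:examples} gives
the counterexamples, and Section~\ref{sec:discussion} discusses limitations. The
proofs are in Appendix~\ref{sec:proof}.

\section{Literature Review}
\label{sec:literature}

The closest work is~\cite{renli}, to which the MPC gradient and the cubic law
are due. We know of no other proof of that law. Later studies of local losses
address different questions. Ren and Li~\cite{renli2} reduce the bias of a local
gradient by a correction computed from BP, and Wu et al.~\cite{wu} analyze the
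optimization error and the collapse of representations under FF.

The control viewpoint on deep networks was developed by E~\cite{e} and Li et
al.~\cite{li}. In that language, our factorization is the classical formula for
the costate in terms of the fundamental matrix. Bounding the gradient of a
linear residual network from below through the singular values of its layers is
an idea of Hardt and Ma~\cite[proof of Theorem~2.2]{hardt}. Such bounds also
appear in~\cite[Appendix~C.2]{renli}.

Comparing a truncated gradient with the true one by subtraction is standard for
recurrent networks. Aicher et al.~\cite{aicher} control the relative error, and
Schiller and M\"uller~\cite[Proposition~1]{schiller} turn an error bound into an
angle bound by orthogonal projection. Both obtain their error bounds from
geometric decay, whereas products of layers in our setting stay uniformly well
conditioned. The description of $\sin\theta_h$ as a relative distance to a line
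is already in~\cite[Section~3.3]{renli}, where it motivates the use of the angle
but does not enter the proof of the cubic law. We combine these ideas with the
observation that the error is nearly orthogonal to the BP gradient. No result of
these papers is assumed below.

\section{Gradient Deviation in the Model Predictive Control Framework}
\label{sec:framework}

We first define the gradients, then recall the statement of Ren and Li, and
finally present our estimate and its consequences.

\subsection{The MPC Gradient of a Deep Linear Network}

We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|$ for the Frobenius
norm of a matrix or a tuple of matrices. Fix $n\ge1$, $c>0$ and
$\Phi\in\R^{n\times n}$. The network is $x(t+1)=W(t)x(t)$ on $\R^n$, where
\begin{equation}
W(t)=I+\tfrac1T\tilde W(t),\qquad \|\tilde W(t)\|_2\le c,\qquad 0\le t<T.
\label{eq:weights}
\end{equation}
The matrices $\tilde W(t)$ may depend on $T$. Let $P_0=I$ and
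$P_s=W(s-1)\cdots W(0)$. For whitened data with cross-covariance $\Phi$, the
quadratic loss on $x(s)$ is $L(P_s)=\frac12\|P_s-\Phi\|^2$, up to an additive
constant. The gradient with horizon $h\in\{1,\dots,T\}$ is the tuple $g_h$ with
blocks
\begin{equation}
g_h(t)=\nabla_{W(t)}L\big(P_{\min(t+h,T)}\big),\qquad 0\le t<T.
\end{equation}
Thus $g_T$ is the BP gradient, and $\theta_h$ is the angle between $g_h$ and
$g_T$. If $P_T=\Phi$, then $g_T=0$ and there is no angle. We therefore assume
$P_T\ne\Phi$ throughout.

\subsection{The Statement of Ren and Li}

In all limits we take $h=\lfloor\alpha T\rfloor$ with $0<\alpha<1$, and we put
$R_T(\alpha)=(1-\cos^2\theta_h)/(1-\alpha)^3$. The informal version of
\cite[Theorem~3.4]{renli} asserts that \eqref{eq:weights} implies
\begin{equation}
\limsup_{T\to\infty}R_T(\alpha)=O(1)\quad\text{as }\alpha\to1.
\label{eq:U}
\end{equation}
The formal version~\cite[Appendix~C.2]{renli} asserts that there are
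$C_1,C_2\in(0,\infty)$ with
\begin{equation}
\lim_{\alpha\to1}\liminf_{T\to\infty}R_T(\alpha)=C_1,\qquad
\lim_{\alpha\to1}\limsup_{T\to\infty}R_T(\alpha)=C_2.
\label{eq:L}
\end{equation}
Both assertions fail for some weights satisfying \eqref{eq:weights}
(Section~\ref{sec:examples}). We prove an estimate that holds for all such
weights, and read off from it when they are true.

\subsection{Theoretical Analysis}

The analysis rests on one sequence of matrices and on how much it varies over
the last layers:
\begin{equation}
M_s=P_s^\top(P_s-\Phi),\qquad D_h=\sum_{s=h}^{T-1}\|M_s-M_T\|^2.
\end{equation}

\begin{theorem}[(Informal) Gradient Deviation at Finite Depth]
\label{thm:main}
Assume \eqref{eq:weights} and $T\ge2c$, and let $\delta=1-h/T$. Uniformly in
$T$, $h$ and the weights,
\[
1-\cos^2\theta_h=O\Big(\frac{\delta^3}{\|P_T-\Phi\|^2}\Big)
\qquad\text{and}\qquad
1-\cos^2\theta_h=\big(1+O(\sqrt\delta)\big)\frac{D_h}{D_h+\|g_T\|^2}.
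\]
\end{theorem}

Appendix~\ref{sec:mainproof} gives the constants and the proof. Its starting
point is that $g_h(t)$ is the image of $M_{\min(t+h,T)}$ under a
well-conditioned linear map that does not depend on $h$.

Two conditions appear when $T\to\infty$. The first is that the residual stays
away from zero:
\begin{equation}
\liminf_{T\to\infty}\|P_T-\Phi\|>0.\tag{A1}\label{eq:A1}
\end{equation}
The argument in~\cite{renli} uses this tacitly, since it needs a positive lower
bound on the blocks of $g_T$ that is independent of $T$. The second is that the
last layers have a mean: for some bounded sequence of matrices $A_T$,
\begin{equation}
\lim_{\alpha\to1}\limsup_{T\to\infty}\frac1{T-h}\max_{h\le s<T}
\Big\|\sum_{t=s}^{T-1}\big(\tilde W(t)-A_T\big)\Big\|=0.\tag{A2}\label{eq:A2}
\end{equation}
Define also the linear map $B_T(X)=P_T^\top\big(X^\top(P_T-\Phi)+XP_T\big)$.

\begin{corollary}[Gradient Deviation at Infinite Depth]
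\label{cor:limit}
Assume \eqref{eq:weights}.
\begin{enumerate}
\item[(a)] Each of \eqref{eq:U} and \eqref{eq:L} holds if and only if it holds
with $D_h/\|g_T\|^2$ in place of $1-\cos^2\theta_h$. The constants $C_1,C_2$ are
the same.
\item[(b)] Under \eqref{eq:A1}, the upper bound \eqref{eq:U} holds. The matching
lower bound $\liminf_{\alpha\to1}\liminf_{T\to\infty}R_T(\alpha)>0$ then holds
if and only if
\[
\liminf_{\alpha\to1}\liminf_{T\to\infty}\frac1{1-\alpha}
\max_{h\le s\le T}\|M_s-M_T\|>0.
\]
\item[(c)] Under \eqref{eq:A1} and \eqref{eq:A2}, both limits in \eqref{eq:L}
exist and are finite, with
\[
C_1=\liminf_{T\to\infty}\frac{T\|B_T(A_T)\|^2}{3\|g_T\|^2},\qquad
C_2=\limsup_{T\to\infty}\frac{T\|B_T(A_T)\|^2}{3\|g_T\|^2}.
\]
Both are positive if and only if $\liminf_{T\to\infty}\|B_T(A_T)\|>0$.
\end{enumerate}
\end{corollary}

For instance, take $n=1$, $\Phi=0$ and $\tilde W(t)=a$. Then
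$B_T(a)\to2ae^{2a}$ and $\|g_T\|^2/T\to e^{4a}$, so $C_1=C_2=4a^2/3$.

\begin{remark}
\label{rem:mean}
Condition \eqref{eq:A2} holds with $A_T=F(1)$ if $\tilde W(t)=F(t/T)$ and $F$ is
continuous at $1$. It holds with $A_T=A$ if $\tilde W(t)$ is a fixed sequence
whose averages $\frac1T\sum_{t<T}\tilde W(t)$ tend to $A$. This covers
convergent and periodic sequences and, almost surely, bounded i.i.d.\ sequences.
For such a sequence $P_T\to e^A$. Indeed, cut the layers into $m$ nearly equal
consecutive groups. For large $T$ each group has product $I+A/m+O(m^{-2})$, so
$P_T=(I+A/m)^m+O(1/m)$. Hence \eqref{eq:L} holds with positive constants
whenever $\Phi\ne e^A$ and $A^\top(e^A-\Phi)+Ae^A\ne0$. If $A\neq0$, this is the
case for almost every $\Phi$.
\end{remark}

\section{Counterexamples to the Unqualified Statement}
\label{sec:examples}

The following examples satisfy \eqref{eq:weights} with $\tilde W(t)$ independent
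of $T$. They apply whether or not the statement in~\cite{renli} is read as
allowing such dependence.

\paragraph{The limits can vanish}
Let $\tilde W(t)=0$ and $\Phi\ne I$. Every block of every $g_h$ equals $I-\Phi$,
so $\theta_h=0$. More generally, for $\Phi\ne I$ and bounded i.i.d.\ matrices
$\tilde W(t)$ of mean zero, Remark~\ref{rem:mean} and
Corollary~\ref{cor:limit}(c) give $C_1=C_2=0$ almost surely.

\paragraph{The upper bound can fail without (A1)}
Let $n=1$, $\tilde W(t)=1$ and $\Phi=e$. Then $P_T=(1+1/T)^T$ tends to $\Phi$
without reaching it, and
\[
\frac{\|g_T\|^2}{T}\to0,\qquad
\frac{D_h}{T}\to\int_\alpha^1e^{2\beta}(e^\beta-e)^2\,d\beta>0.
\]
Theorem~\ref{thm:main} gives
$\liminf_{T\to\infty}(1-\cos^2\theta_h)\ge1-O(\sqrt{1-\alpha})$, so \eqref{eq:U}
fails.

\paragraph{The first limit can fail to exist without (A2)}
Appendix~\ref{sec:oscillation} constructs a sequence of signs $\tilde W(t)=\pm1$
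for which \eqref{eq:A1} holds but $\liminf_{T\to\infty}R_T(\alpha)$ oscillates
as $\alpha\to1$.

\section{Discussion}
\label{sec:discussion}

The cubic law comes from a count. One factor of $1-h/T$ is the fraction of
layers affected by the horizon, and the other two are the squared error in each
of them. Near-orthogonality makes this count asymptotically exact. Three
limitations remain.

Firstly, the upper bound deteriorates as the residual tends to zero, and
Section~\ref{sec:examples} shows that it must. This is consistent with the
experiments in~\cite{renli}, where the angle at a fixed horizon tends to grow
during training.

Secondly, outside \eqref{eq:A1} and \eqref{eq:A2}, our only criterion for the
existence of the limits in \eqref{eq:L} is Corollary~\ref{cor:limit}(a).

Thirdly, we treat only linear networks, and we have not optimized the constants,
which are exponential in $c$.

\newpage
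\appendix
\section{Proofs}
\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:mainproof}

\begin{formal}[(Formal) Gradient Deviation at Finite Depth]
Assume \eqref{eq:weights}, $T\ge2c$, $P_T\ne\Phi$ and $1\le h\le T$. Put
$\delta=1-h/T$, $\varepsilon=e^{6c}\sqrt\delta$ and
$K=ce^c(2\sqrt n\,e^c+\|\Phi\|)$. Then $g_h$ and $g_T$ are nonzero, and
\begin{gather}
\sin^2\theta_h\le\frac{e^{16c}K^2}{\|P_T-\Phi\|^2}\,\delta^3,
\label{eq:upper}\\
(1-\varepsilon)e^{-6c\delta}\frac{D_h}{D_h+\|g_T\|^2}
\le\sin^2\theta_h\le
(1+\varepsilon)e^{6c\delta}\frac{D_h}{D_h+\|g_T\|^2}.
\label{eq:twosided}
\end{gather}
\end{formal}

\begin{proof}
\emph{Factorization.} The singular values of $W(t)$ lie in
$[1-c/T,1+c/T]\subset[e^{-2c/T},e^{c/T}]$, so those of $P_t$ lie in
$[e^{-2ct/T},e^{ct/T}]$. For $s>t$ we have $P_s=(P_sP_{t+1}^{-1})W(t)P_t$, and
the outer factors do not depend on $W(t)$. The chain rule gives
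\begin{equation}
g_h(t)=\Lambda_t\big(M_{\min(t+h,T)}\big),\qquad\text{where }
\Lambda_t(X)=P_{t+1}^{-\top}XP_t^\top,
\label{eq:factor}
\end{equation}
and the singular value bounds give
\begin{equation}
e^{-3c(t+1)/T}\|X\|\le\|\Lambda_t(X)\|\le e^{3c(t+1)/T}\|X\|.
\label{eq:cond}
\end{equation}
In particular,
\begin{equation}
e^{-3c}\|M_T\|\le\|g_T(t)\|\le e^{3c}\|M_T\|\ \text{ for all }t,\qquad
\|M_T\|\ge e^{-2c}\|P_T-\Phi\|>0.
\label{eq:blocks}
\end{equation}
Let $d=g_h-g_T$. By \eqref{eq:factor}, $d(t)=\Lambda_t(M_{t+h}-M_T)$ for
$t<\delta T$, and $d(t)=0$ otherwise. So $g_h$ and $g_T$ have the same nonzero
last block, and \eqref{eq:cond} yields
\begin{equation}
e^{-6c\delta}D_h\le\|d\|^2\le e^{6c\delta}D_h.
\label{eq:d}
\end{equation}

\emph{The cubic bound.} For $s\le r$,
\begin{equation}
P_r-P_s=\frac1T\sum_{t=s}^{r-1}\tilde W(t)P_t,\qquad
M_r-M_s=(P_r-P_s)^\top(P_r-\Phi)+P_s^\top(P_r-P_s).
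\label{eq:increment}
\end{equation}
Hence $\|P_r-P_s\|_2\le ce^c(r-s)/T$ and
\begin{equation}
\|M_r-M_s\|\le K(r-s)/T.
\label{eq:lip}
\end{equation}
Thus $D_h$ has $\delta T$ terms, each at most $K^2\delta^2$. The distance from
$g_T$ to the line spanned by $g_h$ is $\|g_T\|\sin\theta_h$, and it is at most
$\|d\|$. By \eqref{eq:blocks} and \eqref{eq:d},
\[
\sin^2\theta_h\le\frac{\|d\|^2}{\|g_T\|^2}
\le\frac{e^{6c}K^2\delta^3T}{e^{-10c}\|P_T-\Phi\|^2T},
\]
which is \eqref{eq:upper}.

\emph{The two-sided estimate.} If $d=0$, all three expressions in
\eqref{eq:twosided} vanish. Otherwise write
$\langle d,g_T\rangle=\rho\|d\|\|g_T\|$. Since $d$ is supported on the first
$\delta T<T$ blocks, Cauchy--Schwarz and \eqref{eq:blocks} give $|\rho|<1$ and
\[
\rho^2\le\frac{\sum_{t<\delta T}\|g_T(t)\|^2}{\|g_T\|^2}\le e^{12c}\delta
=\varepsilon^2.
\]
The vectors $g_h=g_T+d$ and $d$ have the same component orthogonal to $g_T$.
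Therefore
\[
\sin^2\theta_h=\frac{(1-\rho^2)\|d\|^2}{\|d\|^2+\|g_T\|^2+2\rho\|d\|\|g_T\|}.
\]
The denominator lies between the two numbers
$(1\pm|\rho|)(\|d\|^2+\|g_T\|^2)$, so $\sin^2\theta_h$ lies between the two
numbers $(1\mp|\rho|)\|d\|^2/(\|d\|^2+\|g_T\|^2)$. By \eqref{eq:d}, replacing
$\|d\|^2$ by $D_h$ changes the last fraction by a factor in
$[e^{-6c\delta},e^{6c\delta}]$. This proves \eqref{eq:twosided}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:limit}}

Here $\delta\to1-\alpha$ as $T\to\infty$. We write $o(1)$ for a quantity $\eta$
with $\lim_{\alpha\to1}\limsup_{T\to\infty}\|\eta\|=0$, and $o(\delta)$ for
$\delta\cdot o(1)$.

\paragraph{Part (a)}
Put $Q=D_h/\|g_T\|^2$. By \eqref{eq:twosided},
$\sin^2\theta_h=(1+o(1))Q/(1+Q)$. If either $\sin^2\theta_h$ or $Q$ is $o(1)$,
then $Q=o(1)$, and so
\begin{equation}
\sin^2\theta_h=(1+o(1))\,D_h/\|g_T\|^2.
\label{eq:equiv}
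\end{equation}
Each of the assertions being compared makes one of these two quantities $o(1)$,
and (a) follows.

\paragraph{Part (b)}
Under \eqref{eq:A1}, the bound \eqref{eq:upper} gives \eqref{eq:U}, and hence
\eqref{eq:equiv}. Since $M_T$ is bounded, \eqref{eq:blocks} shows that
$\|g_T\|^2/T$ lies between two positive constants for large $T$. Let
$\mu=\max_{h\le s\le T}\|M_s-M_T\|$ be attained at $s$. By \eqref{eq:lip},
$\mu T/K\le T-s$, and $\|M_{s+j}-M_T\|\ge\mu-Kj/T$ for $0\le j\le\mu T/K$. Thus
\[
\frac{\mu^3}{3K}\le\frac1T\sum_{0\le j\le\mu T/K}\Big(\mu-\frac{Kj}T\Big)^2
\le\frac{D_h}T\le\delta\mu^2.
\]
So $D_h/(T\delta^3)$ stays away from zero exactly when $\mu/\delta$ does.

\paragraph{Part (c)}
For $h\le t\le T$ we have $P_t=P_T+O(\delta)$. Substituting this in
\eqref{eq:increment} gives, uniformly for $h\le s<T$,
\begin{equation}
M_T-M_s=B_T\Big(\frac1T\sum_{t=s}^{T-1}\tilde W(t)\Big)+O(\delta^2).
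\label{eq:linear}
\end{equation}
The maps $B_T$ are uniformly bounded, so under \eqref{eq:A2} the right side is
$\frac{T-s}{T}B_T(A_T)+o(\delta)$. Consequently
\[
\frac{D_h}{T\delta^3}
=\frac{\|B_T(A_T)\|^2}{(\delta T)^3}\sum_{j=1}^{\delta T}j^2+o(1)
=\frac{\|B_T(A_T)\|^2}3+o(1).
\]
By \eqref{eq:equiv}, $R_T(\alpha)=T\|B_T(A_T)\|^2/(3\|g_T\|^2)+o(1)$. The main
term does not depend on $\alpha$, which gives both limits. Their finiteness and
the criterion for positivity follow from the bounds on $\|g_T\|^2/T$.
\hfill$\square$

\section{An Example without a Limit}
\label{sec:oscillation}

This example is not used in the proofs above. Let $n=1$ and $\Phi=0$, so that
\eqref{eq:A1} holds. Choose integers $m_i\ge2$, $i\ge1$, among which every
integer $m\ge2$ occurs infinitely often. Set $\tilde W(t)=-1$ if $t$ lies in one
of the intervals $I_i=[4^i,(1+1/m_i!)4^i]$, and $\tilde W(t)=1$ otherwise. Put
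$k=T-h$, and let $S$ be the piecewise linear function on $[0,1]$ with
$S(j/k)=\frac1k\sum_{t=T-j}^{T-1}\tilde W(t)$. Here $B_T(X)=2P_T^2X$ and
$\|g_T\|^2/(TP_T^4)\to1$. Equations \eqref{eq:equiv} and \eqref{eq:linear},
which do not use \eqref{eq:A2}, give
\[
R_T(\alpha)=4\int_0^1S(v)^2\,dv+o(1).
\]

First take $1-\alpha=5/(2\,m!)$ and $T=\lfloor(1+3/(2\,m!))4^i\rfloor$, where
$m_i=m$. As $i\to\infty$ and then $m\to\infty$, the function $S$ tends uniformly
to the zigzag with slopes $1,-1,1$ and corners at $1/5$ and $3/5$. The square of
this zigzag has integral $1/75$.

Next take $1-\alpha=1/(m!\sqrt m)$ with $m\ge10$, and any large $T$. The window
$[h,T)$ meets at most one $I_i$, and if it does, then $T/3\le4^i\le T$. If
$m_i>m$, this interval occupies a fraction $O(m^{-1/2})$ of the window. If
$m_i\le m$, it is longer than the window, which then contains at most one sign
change. In every case $S$ is uniformly within $O(m^{-1/2})$ of
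$\pm\min(v,2p-v)$ for some $p\in[0,1]$, and
\[
\int_0^1\min(v,2p-v)^2\,dv=\frac{2p^3+(1-2p)^3}{3}\ge\frac1{27},
\]
with equality at $p=1/3$. Therefore
\[
\liminf_{\alpha\to1}\liminf_{T\to\infty}R_T(\alpha)\le\frac4{75}<\frac4{27}
\le\limsup_{\alpha\to1}\liminf_{T\to\infty}R_T(\alpha),
\]
and the first limit in \eqref{eq:L} does not exist.

\end{document}
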